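# Energy-Constrained Projection with Small Additive Error via Fourier Repair and Recursive Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep neural network (DNN) that runs on a battery has to respect an energy budget. Yang, Zhu and Liu enforce the budget during training by a projection, which is a knapsack problem with $n$ items but only $m\ll n$ distinct energy coefficients. Their approximation scheme gives up an $\epsilon$ fraction of the whole budget and takes $\tilde O(n+m^3/\epsilon^2)$ time. This paper shows that it suffices to give up an $\epsilon$ fraction of *one coefficient*, in time $\tilde O(n+m/\epsilon^{1+\eta})$ for any fixed $\eta>0$. With no budget given up, we multiply the worst-case error bound of their greedy algorithm by $\epsilon$, in time $\tilde O(n+m/\epsilon^{3/2+\eta})$. Both results follow from a deterministic additive approximation scheme for separable convex integer programs with a fixed number of constraints. The previous scheme of this kind, for linear objectives, was exponential in $1/\epsilon$.

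## 1 Introduction

Pruning lowers the energy of DNN inference, but weights in different layers consume different amounts of it. Yang et al. (2019) therefore train under an explicit energy constraint and project onto it after each gradient step. They reduce the projection to a knapsack problem and give two guarantees. A greedy algorithm loses at most about one item. An approximation scheme competes with the optimal projection for a budget that is smaller by a factor $1+O(\epsilon)$.

These guarantees leave a gap. A network retains millions of weights, so an $\epsilon$ fraction of its budget usually pays for many items. A relative-error scheme overtakes the greedy bound only when $1/\epsilon$ is comparable to $n$, and the faster schemes found since share this limitation. Rounding the coefficients and solving exactly is no remedy. Two coefficients may differ by a $1/n$ fraction, and yet trading all their items moves the energy by a constant fraction of a coefficient.

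We thus ask: *can the error be an arbitrarily small fraction of one item, at an extra cost that is almost independent of the network size?* We show that it can. The key step is a dichotomy. Either a fractional solution can be repaired cheaply, or most items share an approximate arithmetic structure that makes the problem smaller.

Our contributions are as follows:

- We reduce the budget slack of the projection from $\epsilon$ times the budget to $\epsilon$ times the largest coefficient. At the same time, the term $m^3/\epsilon^2$ in the running time becomes $m/\epsilon^{1+\eta}$.
- We insert an arbitrary factor $\epsilon$ into the worst-case greedy bound, with no budget slack.
- We prove the first result for any fixed number $d$ of constraints and for variable ranges given in binary, in time $\tilde O(m/\epsilon^{d+\eta})$.

## 2 Related Work

**Relative-Error Approximation** The scheme of Yang et al. builds on Chan (2018). Chen et al. (2024) and Mao (2024) reached $\tilde O(n+\epsilon^{-2})$ time for knapsack. Chen et al. (2026a) lowered the exponent to that of $(\min,+)$-convolution, and to that of bounded monotone convolution when both profit and budget are relaxed. They use a Fourier-based inverse theorem to show that items either permit exchanges or lie near a grid. Our Lemma 3 is in the same spirit. All these errors are proportional to the whole budget or profit.

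**Exact Algorithms for Small Integer Coefficients** Chen, Mao and Zhang (2026) solve bounded integer programs with $d$ rows and coefficients at most $\Delta$, with dependence $\Delta^{2d+\eta}$. Zhou (2026) and Chen et al. (2026b) combine their method with fast convolution. Jansen and Schumacher (2026) obtain $\Delta^{(1+\eta)d}$ times a polynomial in the input length, also for separable convex costs.

The outline of our recursion comes from this line of work, which includes the subset sum algorithm of Jin and Mao (2026). One groups targets by Macbeath regions of the fractional cost function and handles a few items by dynamic programming. One then passes to a thinner body, a sublattice or an extra integer row, and bounds the total size of the subproblems. Our additions make the running time independent of $\Delta$, apart from its bit length. They are a repair lemma for real vectors with arbitrarily long repairs (Lemma 3) and an exchange in which the permitted violation pays for the repair (Lemma 5).

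**Additive-Error Approximation** The closest guarantee is due to Brinkop et al. (2025). For linear costs and $d$ rows, they attain the optimal value while violating each row by at most $\epsilon\Delta$. Their running time is $2^{(d/\epsilon)^{O(d)}}$ times a polynomial in the input length.

## 3 Modeling the Energy-Constrained Projection

In the model of Yang et al., a layer with $s$ nonzero weights consumes
$$\alpha_1\min(k_W,s)+\alpha_2\max(0,s-k_W)+\alpha_3s+\alpha_4,$$
where the nonnegative constants depend on the layer and $\alpha_1\le\alpha_2$. Let $\Omega(E)$ be the set of weight vectors with total energy at most $E$. Let $\mathrm P_{\Omega(E)}(Z)$ be a point of $\Omega(E)$ nearest to $Z\in\mathbb R^n$.

Give the $k_W$ entries of largest magnitude in each layer the coefficient $A_i=\alpha_1+\alpha_3$, and the others $A_i=\alpha_2+\alpha_3$. Let $b\ge0$ be $E$ minus the sum of the constants $\alpha_4$. Their Theorem 1 states that the projection is $Z\odot\xi^*$, where $\xi^*$ solves
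$$\max_{\xi\in\{0,1\}^n}\ \langle Z\odot Z,\xi\rangle\quad\text{s.t.}\quad\langle A,\xi\rangle\le b. \tag{1}$$
Every feasible $\xi$ gives $Z\odot\xi\in\Omega(E)$, because $\alpha_1\le\alpha_2$. The number $m$ of distinct entries of $A$ is at most twice the number of layers.

The greedy algorithm takes items by decreasing density $Z_i^2/A_i$ and stops at the first one that does not fit. Let $\lambda$ be the density of that item (zero if all items fit), and let $\mathrm{rem}$ be the unused budget. Their Theorem 2 bounds the excess squared distance of the greedy solution by
$$\lambda\cdot\min\{\max(A)-\gcd(A),\ \mathrm{rem}\}. \tag{2}$$
Their Theorem 3 finds, in $\tilde O(n+m^3/\epsilon^2)$ time, a point of $\Omega(E)$ at least as close to $Z$ as $\mathrm P_{\Omega(E/(1+O(\epsilon)))}(Z)$.

We scale all data to integers and take a rational $\epsilon\in(0,1)$. The number $B\ge2$ bounds the bit length of every input number, including $n$, $m$ and $\epsilon$. We count arithmetic operations on $B^{O(1)}$-bit numbers, and $\tilde O$ hides factors $B^{O(1)}$. Hidden constants may depend on $d$ and $\eta$.

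## 4 Optimization

Grouping equal coefficients turns (1) into the case $d=1$ of
$$\min\ \sum_{j=1}^m f_j(x_j)\quad\text{s.t.}\quad\sum_{j=1}^m x_ja_j\le b,\qquad x_j\in\{0,\dots,n_j\}. \tag{3}$$
Here $a_j,b\in\mathbb Z^d$ may have entries of either sign. Each $f_j$ is convex, has $B$-bit integer values, and is given by an evaluation oracle. Put $\Delta=\max_j\|a_j\|_\infty>0$.

**Theorem 1.** *Fix $d\ge1$ and $\eta>0$. There is a deterministic algorithm with running time*
$$O\big(m\,(\epsilon^{-d-\eta}+B^{O(1)})\big)$$
*that either correctly reports that (3) is infeasible, or returns an integer vector $\hat x$ within the variable bounds such that:*

1. *each of the $d$ constraints is violated by at most $\epsilon\Delta$;*
2. *the cost of $\hat x$ is at most the cost of every feasible solution.*

*The same holds with equality constraints.*

Taking $\epsilon=1/(2\Delta)$ recovers the exact dependence $\Delta^{d+\eta}$ of Jansen and Schumacher for fixed $d$. For the projection, Theorem 1 strengthens both guarantees of Section 3.

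**Theorem 2.** *Fix $\eta>0$ and suppose $b\ge\epsilon\max(A)$. In time $O(n\log n+m(\epsilon^{-1-\eta}+B^{O(1)}))$ one can find $W'\in\Omega(E)$ with*
$$\|W'-Z\|^2\le\big\|\mathrm P_{\Omega(E-\epsilon\max(A))}(Z)-Z\big\|^2 .$$

Items with $A_i>b$ can be deleted first. Then $\max(A)\le b\le E$, so the hypothesis holds and the guarantee implies the relative one.

**Theorem 3.** *Fix $\eta>0$ and put $m'=\min\{n,m/\sqrt\epsilon\}$. In time $O(n\log n+m'(\epsilon^{-1-\eta}+B^{O(1)}))$ one can find $W''\in\Omega(E)$ with*
$$\|W''-Z\|^2\le\|\mathrm P_{\Omega(E)}(Z)-Z\|^2+\lambda\cdot\min\big\{\epsilon\,(\max(A)-\gcd(A)),\ \mathrm{rem}\big\}.$$

The proofs are deferred to the Appendices, which also specify the steps of Algorithm 1.

> **Algorithm 1: Solving all targets in a window.**
>
> 1. If there are no integer rows and all items are tiny, round a fractional optimum for each target and return.
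> 2. Cover the window by regions on which the fractional cost is nearly affine.
> 3. For each region, search for a subgroup and a frequency that fit all but a few of the items that can change. Use the largest cost scale at which the search succeeds.
> 4. If it succeeds, keep the fitting items and add an integer row. Otherwise keep the items that are short relative to the region.
> 5. Solve the kept items recursively, and add the other items by dynamic programming.

## 5 Evaluation

Our evaluation compares proved bounds and contains no experiments. Table 1 shows the time needed for budget slack $\epsilon\max(A)$ when $E=\Theta(n\max(A))$.

**Table 1: Time to reach the guarantee of Theorem 2.**

| Method | Time |
|---|---|
| Yang et al. (2019), Theorem 3 | $\tilde O(m^3n^2/\epsilon^2)$ |
| A relative-error scheme with exponent $\varrho\ge1$ | $\tilde O((n/\epsilon)^\varrho)$ |
| Rounding, then Jansen and Schumacher (2026) | $(n/\epsilon)^{1+\eta}\,\mathrm{poly}(m,B)$ |
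| Brinkop et al. (2025) | $2^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(n,B)$ |
| **Theorem 2** | $\tilde O(n+m/\epsilon^{1+\eta})$ |

Suppose $m$ and $B$ are polylogarithmic in $n$. In the $O(n\log n)$ time that the greedy algorithm spends sorting, Theorem 2 then reaches $\epsilon=n^{-1+\eta}$, and Theorem 3 reaches $\epsilon=n^{-2/3+\eta}$. The hidden constants grow very quickly as $\eta\to0$, so we make no claim of practical speed.

## 6 Conclusion

The energy-constrained projection can be approximated to a small fraction of one item, at an extra cost that depends only polylogarithmically on the number of weights. With budget slack, this cost is almost linear in $m/\epsilon$. We leave open whether the same cost suffices in Theorem 3.

## References

- H. Brinkop, H. Chen, L. Chen, K. Jansen, G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302, 2025.
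- T. M. Chan. Approximation schemes for 0-1 knapsack. SOSA, 2018.
- L. Chen, J. Lian, Y. Mao, G. Zhang. A nearly quadratic-time FPTAS for knapsack. STOC, 2024.
- L. Chen, J. Lian, Y. Mao, G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026a.
- L. Chen, J. Lian, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386, 2026b.
- L. Chen, Y. Mao, G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955, 2026.
- G. Ewald, D. G. Larman, C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1970.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.
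- Jansen and Schumacher, 2026. Cited as stated in Chen et al. (2026b), Section 1.1.
- Jin and Mao, 2026. Cited as described in Chen, Mao and Zhang (2026), Section 1.3.
- A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
- H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
- X. Mao. $(1-\epsilon)$-approximation of knapsack in nearly quadratic time. STOC, 2024.
- T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
- H. Yang, Y. Zhu, J. Liu. Energy-constrained compression for deep neural networks via weighted sparse projection and layer input masking. ICLR, 2019. arXiv:1806.04321.
- H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

# Appendices

## Proof to Theorem 1

### Problem Formulation

Replace variable $j$ by $n_j$ items with vector $a_j$ and costs $f_j(x)-f_j(x-1)$, $1\le x\le n_j$. These items form a *type*. For an item set $I$ and $y\in[0,1]^I$, write $a(y)=\sum y_ia_i$ and $c(y)=\sum y_ic_i$, and likewise for other item data. We identify sets with their indicator vectors. The algorithm stores one count per type and takes the cheapest items of that type. The analysis allows arbitrary sets.

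We work in $\Gamma=\mathbb R^d\times\mathbb Z^r$, with the following notation.

- $D=d+r$ and $\square=[-1,1]^d\times\{0\}^r$.
- $\mu(V)$ is the Lebesgue-times-counting measure of $V\cap\Gamma$.
- A *body* $V$ is a compact convex set with $V=-V$ and nonempty interior. Its norm is $\|\cdot\|_V$.
- A *box* is a set $C=\prod_{l\le D}[-N_l,N_l]$ with positive integers $N_l$.
- A *subgroup* is a set $\mathbb R^d\times H_0$, where $H_0\le\mathbb Z^r$ has finite index.
- $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$.

**Parameters.** Fix a small rational $\beta\in(0,1/4)$. The letter $\kappa$ denotes constants that depend only on $d$ and $\beta$, and may change between occurrences. Let $k^*$ be the least integer with
$$\sum_{k=0}^{k^*-1}\frac{\beta}{15(d+k+1)}>d+1. \tag{4}$$
Put $R_k=\lceil N^{\beta/(d+k)}\rceil$. At *level* $k\le k^*$ we use
$$R=R_k,\qquad L=R_{k+1},\qquad\rho=\lfloor L^{1/7}\rfloor,\qquad S=R\,\square .$$
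Here $N=\lceil\epsilon^{-1/(1-2\beta)}\rceil+\Lambda^\kappa$, with the integer exponent chosen so that at every level
$$\rho\ge\Lambda^7\qquad\text{and}\qquad R/L\ge\Lambda^7 .$$

The dimension and the recursion depth will be bounded by constants independent of $\Lambda$. Hence all numbers have $(B+\log\Lambda)^{O(1)}$ bits. We take $\Lambda$ to be a fixed power of $B$ that exceeds these bit lengths by a sufficiently large constant factor. In particular, $U=2^{\Lambda/(4D)}$ bounds both $\sum_i\|a_i\|_1$ and the $\ell_1$ norm on $RC$ in every call below.

**Definition 1. Call.** A call has a level $k$, a rank $r\le k$, a box $C$, a center $t_0\in\mathbb Z^D$, and items with integer costs and rational vectors in $\Gamma\cap C$. For each $p\in\mathbb Z^D\cap(t_0+RC)$ it may return a set $X_p$. It is *correct* if:

1. every returned set satisfies $a(X_p)\in p+\kappa S$;
2. whenever $a(X)\in p+\square$, the set $X_p$ is returned and $c(X_p)\le c(X)$.

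The *mass* of the call is $\mu(RC)$. Its *potential* is $\Psi=\mu(\rho^2C)\ge1$.

**Observation 1.** For a body $V$ and $\sigma\ge1$, we have $\mu(\sigma V)\le(5\sigma)^D\mu(V)$.

Indeed, $(5\sigma)^D$ translates of $V/2$ cover $\sigma V$. Each one that meets $\Gamma$ lies in a translate of $V$ by an element of $\Gamma$.

**Observation 2.** Let $F$ be convex and let $F_0=F\cap-F$ be a body. Suppose $a(y)\in\sigma F_0$, and $a(y')\in\sigma F$ for all $0\le y'\le y$. Then $\sum y_i\|a_i\|_{F_0}\le\kappa\sigma$.

Indeed, $-a(y')=a(y-y')-a(y)\in2\sigma F$, so $\|a(y')\|_{F_0}\le2\sigma$. By John's theorem, there are coordinates in which this norm is within a constant factor of $\ell_\infty$. For each coordinate and each sign, apply the bound to the restriction of $y$ to the items with that sign.

The next lemma is a form of the discrete John theorem (Tao and Vu, 2006).

**Lemma 1.** *Let $H$ be a subgroup, and let the body $V\supseteq\square/\kappa$ be a rational polytope. One can compute $r'\le r$, a box $C'$, and an injective rational linear map $T$ sending $\Gamma'=\mathbb R^d\times\mathbb Z^{r'}$ into $H$, such that*
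$$V\cap H\subseteq T(C'\cap\Gamma'),\qquad T(C')\subseteq\kappa V,\qquad T(\square)\subseteq\kappa\square .$$
*The map $T$ preserves $\mu$.*

*Proof.* Take a Euclidean norm $|\cdot|$ with rational Gram matrix whose unit ball lies between $V$ and $\kappa V$. On $\mathbb R^d$, factor the Gram matrix by Cholesky elimination with largest-diagonal pivoting. All multipliers have absolute value at most one. This gives an orthogonal basis $u_1,\dots,u_d$ whose matrix has determinant $\pm1$ and bounded entries. In particular $|u_l|\le\kappa$.

The projection of $H$ orthogonal to $\mathbb R^d$ is a lattice contained in $H$. Append an LLL-reduced basis of it (Lenstra et al., 1982). Such a basis has bounded orthogonality defect, so $v=\sum x_lu_l$ implies $|x_l||u_l|\le\kappa_0|v|$ for a constant $\kappa_0$. Discard the lattice basis vectors longer than $\kappa_0$, since their coefficients vanish on $V\cap H$. Use the remaining vectors as the columns of $T$, with $N'_l=\lceil\kappa_0/|u_l|\rceil$. ∎

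### Repair or Structure

A *frequency* is a vector $\chi\in\mathbb R^D$ with $|\chi_l|\le1/L$ for $l\le d$ and $|\chi_l|\le1/2$ for $l>d$.

**Definition 2. Separating pair.** A subgroup $H$ and a frequency $\chi$ form a separating pair if $\Gamma\cap\rho^2C$ contains $\rho$ points such that each difference $v$ of two of them satisfies $v\notin H$ or $|\chi\cdot v|_{\mathbb T}\ge\rho^{-4}$.

**Observation 3.** If $H$ has index greater than $\rho$, then $(H,0)$ is separating.

Indeed, the set of cosets reached by at most $j$ integer unit vectors grows with $j$ until it contains all cosets.

**Lemma 2.** *If $(\Gamma,\chi)$ is not separating, then $\chi=\chi_0+\vartheta$ with the following properties. The first $d$ coordinates of $\chi_0$ vanish, and the others are rational with a common denominator at most $\rho$. Moreover, $|\vartheta\cdot v|\le D\rho^{-4}$ for $v\in C$.*

*Proof.* No $v\in\Gamma\cap\rho C$ has $|\chi\cdot v|_{\mathbb T}\in[\rho^{-4},2\rho^{-4}]$, since otherwise $0,v,\dots,(\rho-1)v$ would be separated. For $l\le d$, this gives $|\chi_l|N_l<\rho^{-4}$.

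For $l>d$, the points $0,\mathbf e_l,\dots,(\rho-1)\mathbf e_l$ are not separated. Hence $|j\chi_l|_{\mathbb T}<\rho^{-4}$ for some $1\le j<\rho$. The first $N_l$ multiples of $j\mathbf e_l$ lie in $\rho C$, so $N_l|j\chi_l|_{\mathbb T}<\rho^{-4}$. Thus $\chi_l$ is within $\rho^{-4}/N_l$ of a reduced fraction with denominator below $\rho$. These fractions define $\chi_0$.

Suppose their least common denominator exceeds $\rho$. Then some subset of them has least common denominator $q\in(\rho,\rho^2]$. Integer vectors supported on this subset, with entries in $[0,\rho)$, attain all multiples of $1/q$ modulo one under $\chi_0$. On these vectors $|\vartheta\cdot v|\le D\rho^{-3}$. This gives $q$ separated points, a contradiction. ∎

**Lemma 3.** *Let the items have vectors $a_i\in\Gamma\cap C$ and charges $g_i\ge0$. Put*
$$F=\{a(y):y\in[0,1]^I,\ g(y)\le1\}+S/8,\qquad F_0=F\cap-F,$$
*and assume $LC\subseteq F_0$. Then at least one of the following holds.*

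**(A)** *There is a subgroup $H$ of index at most $\rho$ with this property. For every $v\in H\cap F_0/2$, some set $Y$ of items with vectors in $H$ has $g(Y)\le2$ and $a(Y)\in v+S/4$.*

**(B)** *There is a separating pair $(H,\chi)$, with $H$ of index at most $\rho^2$, with this property. Whenever $\sigma\ge1$, $g(y)\le\sigma$ and $a(y)\in\sigma F_0$,*
$$\sum_{a_i\notin H}y_i\le\kappa\sigma\rho^2,\qquad\sum_{a_i\in H}y_i|\chi\cdot a_i|_{\mathbb T}\le\kappa\sigma\Lambda^5 .$$

The proof combines a dissociativity count (Tao and Vu, 2006) with the Fourier method of Halász (1977). The algorithm never executes its constructions.

*Proof.* Put $\omega_i=g_i+\|a_i\|_{F_0}$. By Observation 2, for $\sigma\ge1$,
$$g(y)\le\sigma,\quad a(y)\in\sigma F_0\quad\Longrightarrow\quad\omega(y)\le\kappa\sigma. \tag{5}$$

**Step 1: the subgroup.** Given $H$, call a frequency $\chi$ *light* if $\sum_{a_i\in H}y_i|\chi\cdot a_i|_{\mathbb T}\le2\Lambda^5$ whenever $\omega(y)\le1$. Start with $H=\Gamma$ and repeat the following.

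1. If the index of $H$ exceeds $\rho$, stop with $(H,0)$.
2. If $(\Gamma,\chi)$ is separating for a light $\chi$, stop with $(H,\chi)$.
3. Otherwise decompose the light frequencies by Lemma 2. If some $\chi_0$ is not integer-valued on $H$, replace $H$ by $\{v\in H:\chi_0\cdot v\in\mathbb Z\}$. If there is no such $\chi_0$, finish.

A replacement multiplies the index by a factor between $2$ and $\rho$. Every item that leaves $H$ has $|\chi\cdot a_i|_{\mathbb T}\ge1/(2\rho)$. There are at most $1+\log_2\rho$ replacements, so throughout the process
$$\omega(y)\le1\quad\Longrightarrow\quad\sum_{a_i\notin H}y_i\le4\rho\Lambda^5(1+\log_2\rho)\le\rho^2. \tag{6}$$
By (5) and scaling, both stops give (B). Assume now that the process finishes. Then $H$ has index at most $\rho$, and every light $\chi$ satisfies
$$\chi\cdot v\equiv\vartheta\cdot v\pmod1\ \text{ on }H,\qquad|\vartheta\cdot v|\le D\rho^{-4}\ \text{ on }C. \tag{7}$$

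**Step 2: bundles.** We choose disjoint sets $G_1,G_2,\dots$ of items with vectors in $H$, called bundles. A frequency $\chi$ is *alive* if the bundles chosen so far satisfy $\sum_j|\chi\cdot a(G_j)|_{\mathbb T}^2\le\Lambda$. Consider the sets $G$ of unused items with vectors in $H$ such that
$$\omega(G)\le\Lambda^{-5}\quad\text{and}\quad|\chi\cdot a(G)|_{\mathbb T}\ge1/8\ \text{ for some alive }\chi .$$
While such a set exists, choose an inclusion-minimal one as $G_j$, and let $\chi_j$ be its frequency.

Fewer than $1024\Lambda^4$ bundles are chosen. To see this, join indices $i<j$ when $|\chi_j\cdot a(G_i)|_{\mathbb T}>1/(32\Lambda)$. Since $\chi_j$ was alive, each index has fewer than $1024\Lambda^3$ earlier neighbors. With $1024\Lambda^4$ bundles, greedy coloring would give $\Lambda$ pairwise nonadjacent ones.

Take two different subfamilies of these, and let $j$ be the largest index in which they differ. Under $\chi_j$, their vector sums are at distance at least $1/8-1/32$ modulo one. As $\|\chi_j\|_\infty\le1/2$, the sums are more than $1/8$ apart in $\ell_1$. Packing gives $2^\Lambda\le(16U+1)^D$, which is false. This proves the bound, and it follows that
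$$\sum_j\omega(G_j)\le1/8. \tag{8}$$

Next, every $\chi$ that is alive at the end is light. Represent each phase $\chi\cdot a_i$ in $(-1/2,1/2]$. Suppose all subsets $G'$ of some set satisfy $|\chi\cdot a(G')|_{\mathbb T}<1/8$. Adding items one at a time shows that its positive phases sum to less than $1/8$, and likewise its negative phases in absolute value.

This applies to every unused set with vectors in $H$ and $\omega\le\Lambda^{-5}$. By minimality it also applies to every bundle with one item removed, because $\chi$ was alive when that bundle was chosen. So the absolute phases in a bundle sum to less than one.

The maximum in the definition of lightness is attained with at most one fractional item. The fully selected unused items split into at most $2\Lambda^5+1$ parts, each a singleton or a set with $\omega\le\Lambda^{-5}$. Each part contributes at most $1/2$. The total is at most $1024\Lambda^4+\Lambda^5+1\le2\Lambda^5$, as claimed.

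Thus (7) holds for every alive $\chi$. Its phases are the numbers $\vartheta\cdot a_i$, so
$$|\vartheta\cdot a(G_j)|\le1/8+D\rho^{-4}<1/2. \tag{9}$$

**Step 3: matching the mean.** Define $F'$ like $F$, but using only unused items with vectors in $H$. Write a point of $F_0$ as $a(y)+s$, with $g(y)\le1$ and $s\in S/8\subseteq F_0$. By (5), $\omega(y)\le\kappa$.

By (8), the bundled items of $y$ contribute a vector in $F_0/8$. By (6), its items outside $H$ contribute a vector in $\kappa\rho^2C\subseteq F_0/8$. Hence $F_0\subseteq F'+F_0/4$. Comparing support functions gives $\frac34F_0\subseteq F'$.

Let $v\in H\cap F_0/2$, and put $z=\frac12\sum_ja(G_j)\in F_0/16$. Then $v-z\in F'$, so $v-z=a(y)+s$ with $g(y)\le1$ and $s\in S/8$. Choose $y$ as a vertex, with at most $D+1$ fractional coordinates, and let $Y_0=\{i:y_i=1\}$. The remainder $v'=v-s-a(Y_0)$ satisfies
$$v'\in H,\qquad v'-z\in(D+1)C .$$

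**Step 4: Fourier inversion.** Select each bundle independently with probability $1/2$. Let $\Xi$ be the sum of the selected vectors plus $2\Lambda$ independent uniform points of $L\square$. Write $e(x)=\exp(2\pi\mathrm ix)$. The continuous density of $\Xi$ at $v'$ is the integral over $\chi\in\mathbb R^d\times[-\frac12,\frac12]^r$ of
$$\mathbb E\,e(\chi\cdot(\Xi-v'))=\zeta(\chi)\,e(-\chi\cdot v')\prod_j\frac{1+e(\chi\cdot a(G_j))}2,\qquad\zeta(\chi)=\prod_{l\le d}\left(\frac{\sin2\pi L\chi_l}{2\pi L\chi_l}\right)^{2\Lambda}.$$
We estimate this integral as follows.

- Vectors $\chi$ that are not frequencies contribute at most $d\exp(-\Lambda)$ in absolute value, by the decay of $\zeta$.
- Frequencies that are not alive contribute at most $\exp(-\Lambda)$ in absolute value, because $|\cos\pi x|\le\exp(-|x|_{\mathbb T}^2)$.
- For alive frequencies, (7) turns the integrand into $\zeta(\chi)\,e(\vartheta\cdot(z-v'))\prod_j\cos(\pi\vartheta\cdot a(G_j))$. Its real part is nonnegative by (7) and (9).
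- Frequencies with $\|\chi\|_\infty\le1/(20U)$ are alive. For them the real part is at least $1/2$, since $\|\Xi-v'\|_1\le3U$.

The density is therefore at least $\frac12(10U)^{-D}-(d+1)\exp(-\Lambda)>0$. So some union $Y_1$ of bundles has $a(Y_1)\in v'+2\Lambda L\square\subseteq v'+S/8$. The set $Y_0\cup Y_1$ proves (A). ∎

### Covering the Window

**Base case.** Suppose $C\subseteq S$, which forces $r=0$. For each $p$, minimize $c(x)$ over $x\in[0,1]^I$ with $a(x)\in p+\square$. If this is feasible, take an optimum with at most $d$ fractional coordinates. Round each of them in a direction that does not raise the cost. The resulting call is correct.

From now on, assume $C\not\subseteq S$. Add $\|t_0\|_\infty+4R$ copies of each vector $\pm N_l\mathbf e_l$, each costing one more than the sum of the absolute costs of the given items. A set containing such a padding item costs more than every set without one. It therefore suffices to solve the padded call and discard answers that use padding. The convex function
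$$\phi(t)=\min\{c(x):x\in[0,1]^I,\ s\in S,\ a(x)+s=t\}$$
is now finite on $t_0+4RC$.

**Candidates.** Consider each point $t_0+\sum_lj_lN_l\mathbf e_l$ with integers $|j_l|\le R$. Find an optimal $(x,s)$ there with at most $D$ fractional coordinates in $x$, and an optimal dual price $\nu$. Let $X_0=\{i:x_i=1\}$. We call $t=a(X_0)+s\in\Gamma$ a *candidate*. It differs from its grid point by a vector in $DC$.

Put $\bar a_i=-a_i$ on $X_0$ and $\bar a_i=a_i$ elsewhere. Put $\bar c_i=|c_i-\nu\cdot a_i|$. Complementary slackness gives $h:=\nu\cdot s=\max_{s'\in S}\nu\cdot s'$ and
$$a(X_0\triangle Y)=a(X_0)+\bar a(Y),\qquad c(X_0\triangle Y)=c(X_0)+\nu\cdot\bar a(Y)+\bar c(Y). \tag{10}$$
Consequently, the function $\psi(v)=\phi(t+v)-c(X_0)-\nu\cdot v$ satisfies
$$\psi(v)=\min\{\bar c(y)+h-\nu\cdot s':\ y\in[0,1]^I,\ s'\in S,\ \bar a(y)+s'-s=v\}. \tag{11}$$
It is convex and nonnegative, and $\psi(0)=0$.

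Let $\gamma$ be the least of $1,2,4,\dots$ such that $\psi\le\gamma$ on $32LC\cup S/2$. Define
$$Q=\{v:\psi(v)\le\gamma,\ \psi(-v)\le\gamma\},\qquad P=\theta Q+S/256,\qquad K=P\cap RC,$$
where $\theta$ is the least integer power of two for which $LC\subseteq P$. It exists because $C\not\subseteq S$. We have
$$\theta\le1/32,\qquad S\subseteq2Q,\qquad P\subseteq Q/16,\qquad LC\subseteq K,\qquad S\subseteq256K,\qquad2LC\not\subseteq P. \tag{12}$$

Scan the candidates in any order. Make $t$ an *anchor* unless $t\in t'+K_{t'}/8$ for an earlier anchor $t'$. The next proof is the usual comparison of overlapping Macbeath regions (Ewald et al., 1970).

**Lemma 4.** *The sets $t+K_t/4$, over all anchors, cover $t_0+RC+\square$. Moreover, $\sum_t\mu(K_t)\le\kappa\Lambda^2\mu(RC)$.*

*Proof.* Every point to be covered differs from a candidate by a vector in $(D+1)C\subseteq LC/8$. This gives the cover.

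Let $t'$ and a later anchor $t$ have the same pair $(\gamma,\theta)$. Suppose $t+u=t'+u'$, with $u\in K_t/72$ and $u'\in K_{t'}/72$. For $v\in Q_t/2$,
$$\psi_t(u+v)+\psi_t(u-v)-2\psi_t(u)\le2\gamma .$$
The left side is a second difference of $\phi$, so it equals the corresponding expression for $\psi_{t'}$ at $u'$. Since $\psi_{t'}(\pm u')\le\gamma/2$, we get $\psi_{t'}(u'+v)\le3\gamma$. Convexity then gives $\psi_{t'}(v/2)\le2\gamma$ and $\psi_{t'}(v/4)\le\gamma$.

Thus $Q_t\subseteq8Q_{t'}$ and $K_t\subseteq8K_{t'}$. It follows that $t-t'\in K_{t'}/8$, a contradiction. So for each of the at most $\Lambda^2$ pairs $(\gamma,\theta)$, the sets $t+K_t/72$ are disjoint. They lie in $t_0+2RC$, and Observation 1 finishes the proof. ∎

### Exchanges at an Anchor

Fix an anchor. Compute the norm $\|\cdot\|'$ of a rational parallelepiped such that $\|v\|_Q\le\|v\|'\le\kappa\|v\|_Q$. Define the charges
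$$g_i=\bar c_i/\gamma+\|a_i\|' .$$
By (11), $\psi(\bar a(y))\le\bar c(y)$ for all $y$. Observation 2, applied to $\{\psi\le\gamma\}$, gives a constant $\kappa_1\ge1$ such that
$$\sigma\ge1,\quad\bar c(y)\le\sigma\gamma,\quad\bar a(y)\in5Q\quad\Longrightarrow\quad g(y)\le\kappa_1\sigma. \tag{13}$$

For $v\in Q$, (11) supplies $y$ with $\bar c(y)\le\gamma$ and $\bar a(y)\in v+2S\subseteq5Q$. Hence $g(y)\le\kappa_1$. Scaling by $\theta$, and using $2\theta+1/256\le1/8$, we obtain
$$P\subseteq\{\bar a(y):g(y)\le\tau\}+S/8\qquad\text{for all }\tau\ge\tau_0:=\kappa_1\theta .$$
Lemma 3 therefore applies to the vectors $\bar a_i$ with charges $g_i/\tau$, and its body $F_0$ contains $P$. We say accordingly that (A) or (B) holds *at scale $\tau$*. Put
$$\mathcal Y_\tau=\{y\in[0,1]^I:g(y)\le128\kappa_1\tau,\ \bar a(y)\in257K\}.$$

**Lemma 5.** *Let $\tau\ge\tau_0$. Suppose that $\tau\ge g(I)$ or that (A) holds at scale $\tau$. For every $X$ with $a(X)\in t+K/4$, there are disjoint sets $G$ and $Y$, with $|G|<\rho$ and $Y\in\mathcal Y_\tau$, such that $X'=X_0\triangle(G\cup Y)$ satisfies*
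$$c(X')\le c(X),\qquad a(X')\in a(X)+2S .$$

*Proof.* If $\tau\ge g(I)$, take $G=\emptyset$ and $Y=X\triangle X_0$.

Otherwise let $H$ be given by (A). Let $G$ be a minimal subset of $X\triangle X_0$ with $\bar a(G)\equiv\bar a(X\triangle X_0)$ modulo $H$. No nonempty subset of $G$ sums into $H$. So no item of $G$ has its vector in $H$, and $|G|<\rho$ by pigeonhole on prefix sums. Put $Y=(X\triangle X_0)\setminus G$ and
$$v=\bar a(Y)-s=a(X)-t-\bar a(G)\in H\cap K/2 .$$

By (A), there is a set $Y'$ disjoint from $G$ with $g(Y')\le2\tau$ and $\bar a(Y')\in v+S/4$. It lies in $\mathcal Y_\tau$. Replacing $Y$ by $Y'$ moves the vector sum by an element of $-s+S/4$. By (10), it raises the cost by at most $2\tau\gamma-\bar c(Y)-3h/4$. If the cost does not rise, we use $Y'$. Otherwise, as costs are integers,
$$1+\bar c(Y)+3h/4\le2\tau\gamma. \tag{14}$$

We claim that (14) forces $\tau>1/128$. Suppose not. Then $\gamma\ge64$ and $\theta\le1/128$. The latter gives $LC\subseteq P\subseteq Q/64$, so $\psi\le\gamma/2$ on $32LC$. For $s'\in S$, (11) and (14) give
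$$\psi(v+s')\le\bar c(Y)+2h\le\gamma/24 .$$
Also $\psi(-v)\le\gamma/32$ by (12). By convexity, $\psi(s'/2)\le\gamma/2$. So $\gamma/2$ meets the condition defining $\gamma$, a contradiction.

Now apply (13) with $\sigma=128\tau$, using (14) and $\bar a(Y)=v+s$. It shows that $Y\in\mathcal Y_\tau$, so $X'=X$ works. ∎

### Two Reductions

A reduction selects a union $J$ of types, together with a subgroup and a body $V$ that contain their new vectors. Lemma 1 then supplies $T$ and $C'$. We write $\Psi'$ for the potential of $C'$ at the new level.

**Arithmetic reduction.** Take a subgroup $H$ of index at most $\rho^2$, and a frequency $\chi$ with each $\chi_l$ a multiple of $1/(R^2N_l)$. Put
$$J=\{i:a_i\in H,\ |\chi\cdot a_i|_{\mathbb T}\le2/L\}.$$
For $i\in J$, let $q_i$ be the integer nearest to $\chi\cdot a_i$, and use the new vector $(a_i,q_i)\in H\times\mathbb Z$. The new level is $k+1$, and
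$$V=\{(v,q):v\in C,\ |\chi\cdot v-q|\le2/L\}\supseteq\square/d .$$
Write $\delta_i=\pm(\chi\cdot a_i-q_i)$, with a minus sign exactly when $i\in X_0$. The reduction is *accepted at scale $\tau$* if $\Psi'\le\Psi/\sqrt\rho$ and every $y\in\mathcal Y_{2\tau}$ satisfies
$$\sum_{i\notin J}y_i\le\Lambda^6L,\qquad\Big|\sum_{i\in J}y_i\delta_i\Big|\le\Lambda^6. \tag{15}$$
Three linear programs test (15).

**Geometric reduction.** Put $J=\{i:\|a_i\|'\le\theta/R\}$ and $V=K/R\supseteq\square/256$. The vectors, the group and the level are unchanged.

**Lemma 6.** *If (B) holds at scale $\tau$, then some arithmetic reduction is accepted at scale $\tau$. The geometric reduction always satisfies $\Psi'\le\kappa\Psi/\min\{\rho^2,R/L\}$.*

*Proof.* Let $(H,\chi^*)$ be given by (B). Round $\chi^*$ toward zero to a grid frequency $\chi$. Then $|(\chi-\chi^*)\cdot v|\le D/R^2$ on $C$. Every $y\in\mathcal Y_{2\tau}$ satisfies the hypothesis of (B) with a constant $\sigma$.

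An item outside $J$ either has its vector outside $H$, or has $|\chi^*\cdot a_i|_{\mathbb T}>1/L$. So the first sum in (15) is at most $\kappa\rho^2+\kappa\Lambda^5L\le\Lambda^6L$. It follows that $\sum_{i\in J}y_i\bar a_i\in258RC$.

For $i\in J$, the number $\delta_i$ is the phase of $\chi^*\cdot\bar a_i$ plus $(\chi-\chi^*)\cdot\bar a_i$. So the second sum is at most $\kappa\Lambda^5+258D/R\le\Lambda^6$ in absolute value.

The value of $\rho$ does not increase with the level. Hence $\Psi'$ is at most the measure of $\kappa\rho^2V\cap(H\times\mathbb Z)$. Since $L\ge\rho^7$, dropping the last coordinate maps this set injectively into
$$\{v\in H\cap\kappa\rho^2C:\ |\chi^*\cdot v|_{\mathbb T}<\rho^{-4}/2\}.$$
The translates of the latter set by the $\rho$ points of Definition 2 are disjoint and lie in $\kappa\rho^2C$. Thus $\Psi'\le\kappa\Psi/\rho\le\Psi/\sqrt\rho$.

For the geometric reduction, Observation 1 gives $\Psi'\le\kappa\mu(\rho^2K/R)$. By (12), some $w=N_l\mathbf e_l$ has $2DLw\notin P$. Put $j=\lceil4DL\rho^2/R\rceil$. The translates of $\rho^2K/R$ by $ijw$, for integers $0\le i\le\rho^2/j$, are disjoint and lie in $2\rho^2C$. There are at least $\min\{\rho^2,R/L\}/\kappa$ of them. ∎

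### The Recursion and Its Correctness

**Choosing the reduction.** At each anchor, try all arithmetic reductions at the scales $\tau_0,2\tau_0,4\tau_0,\dots$, up to the first scale that is at least $g(I)$. By Lemmas 3 and 6, (A) holds at every scale where none is accepted.

- If some reduction is accepted, use one with the largest scale $\tau$. Lemma 5 then applies at scale $2\tau$.
- If none is accepted, use the geometric reduction. Lemma 5 then applies at scale $\tau_0$.

Let $X'=X_0\triangle(G\cup Y)$ be a set supplied by Lemma 5. In the arithmetic case, (15) gives $|Y\setminus J|\le\Lambda^6L\le R$, and so $\bar a(Y\setminus J)\in\Lambda^6K$. In the geometric case, $g(Y)\le\kappa\theta$. This gives $|Y\setminus J|\le\kappa R$ and $\bar a(Y\setminus J)\in\kappa\theta Q\cap\kappa RC\subseteq\kappa K$. In both cases,
$$|(X'\triangle X_0)\setminus J|\le\kappa R. \tag{16}$$

Let $u_0$ be the sum of the new vectors over $X_0\cap J$, and put
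$$\mathcal T=\{(v,q):v\in\Lambda^7K,\ |\chi\cdot v-q|\le\Lambda^7\}.$$
In the geometric case put $\mathcal T=\Lambda^7K$. The preceding bounds, together with $\bar a(Y)\in257K$, $|G|<\rho$ and (15), show that the new vectors of $X'\cap J$ sum to a point of $u_0+\mathcal T/2$. Round the preimage of this point under $T$ to an integer point $p'$. Then $Tp'\in u_0+\mathcal T$.

**Child calls.** Let $R'$ be the radius at the new level: $L$ in the arithmetic case and $R$ in the geometric case. Tile the new coordinate space by translates of $R'C'$ with integer centers. For every tile containing an integer point $p'$ with $Tp'\in u_0+\mathcal T$, make one call on the items $J$, expressed in the new coordinates.

Since $T(R'C')\subseteq\kappa R'V$, the images of these tiles lie in $u_0+2\mathcal T$. The tiles have bounded overlap, and each $v$ admits at most $4\Lambda^7+1$ integers $q$. By Observation 1, the total mass of the tiles is at most $\Lambda^{O(1)}\mu(K)$. Lemma 4 now gives
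$$\text{total mass of the children of a call}\ \le\ \Lambda^{O(1)}\cdot\text{mass of the call}. \tag{17}$$

**Combining the answers.** At each anchor we run a dynamic program. Its records consist of a set, a position in $\mathbb Z^D$ and a counter. Each child answer $X_{p'}$ starts a record with set $X_{p'}\cup(X_0\setminus J)$ and counter zero. Its position is $a(X_0\setminus J)$ plus the first $D$ coordinates of $Tp'$, rounded down.

Process the types outside $J$ one at a time. Changing the count of a type with vector $a$ by $j$ adds $j\lfloor a\rfloor$ to the position and $|j|$ to the counter. The counter may not exceed the bound in (16). Keep the cheapest record for each position and counter.

Assume that the children are correct, and let $a(X)\in p+\square$. By Lemmas 4 and 5, some anchor has a corresponding set $X'$. A child answers $X'\cap J$ at no greater cost, and (16) lets the dynamic program follow the counts of $X'\setminus J$. So some final record costs at most $c(X)$ and has position in $p+\kappa_2S$. The constant $\kappa_2$ does not depend on the errors of the children.

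Return as $X_p$ the cheapest record, over all anchors, with position in $p+\kappa_2S$. This gives the second condition of Definition 1.

The true sum of a record differs from its position by the child's error, mapped by $T$, and by at most $\kappa R$ roundings. All these errors lie in the first $d$ coordinates, and $R'\le R$. So the constant in the first condition grows by a constant factor per recursive step. The call is therefore correct once the depth is bounded.

### Efficiency of the Recursion

**The root.** Scale the vectors and $b$ by $N/\Delta$. For inequalities, add $d$ types of zero-cost unit vectors. Take enough copies to bring every feasible set into $b+(-1,0]^d$. Make one call with $k=r=0$, $C=[-N,N]^d$ and $t_0=p=\lfloor b\rfloor$, and drop the unit vectors from $X_p$.

By Definition 1, the answer costs no more than any feasible solution. Its violation is at most $\kappa R_0\le N^{2\beta}\le\epsilon N$. If there is no answer, then (3) is infeasible.

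**Depth and mass.** The root has $\Psi\le N^{d+1}$. An arithmetic reduction at level $k$ divides $\Psi$ by at least $\sqrt\rho\ge N^{\beta/(15(d+k+1))}$. At levels below $k^*$, Lemma 6 shows that a geometric reduction divides it by a fixed positive power of $N$.

Since $\Psi\ge1$, (4) shows that level $k^*$ is never reached, and the depth is bounded by a constant. By (17), the total mass of all calls is at most
$$\Lambda^{O(1)}(2R_0N)^d=\Lambda^{O(1)}N^{d+\beta}.$$

**Linear programs.** We use the following results of Grötschel et al. (1988). For rational polytopes of polynomial vertex complexity, exact optimization and separation reduce to each other with polynomially many oracle calls. The same number of calls yields dual solutions and decompositions into vertices. In fixed dimension it also yields an ellipsoid that approximates a body within a constant factor.

Each linear program used by the algorithm depends on $y$ through a constant number of linear forms. Within a type and a sign, their coefficients are affine in the item cost. One binary search per type and sign therefore optimizes over the image of the cube. Thus each such program, and each query about $Q$, $P$ or $K$, takes $m\Lambda^{O(1)}$ time. The number of fractional coordinates is reduced to $D$ by the usual elimination along dependencies among $D+1$ columns, one type at a time.

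Integer feasibility in fixed dimension takes polynomial time (Lenstra, 1983; Grötschel et al., 1988). Coordinate bisection therefore lists the points $p'$ at a cost of $m\Lambda^{O(1)}$ each, which we charge to the mass of the children. Each recursive step adds $O(1)$ types and increases bit lengths polynomially.

**Work per call.** There are $(2R+1)^D$ candidates, and $O(\Lambda)$ scales per anchor. Hermite normal forms list at most $\rho^{4D}$ subgroups of index at most $\rho^2$. There are at most $R^{O(D)}\mu(C)$ grid frequencies. The dynamic program has $R^{O(D)}\mu(C)$ states, with $O(R)$ transitions per state and type.

Since $D\le d+k$, we have $R^D\le\kappa N^\beta$. A call therefore takes $mN^{O(\beta)}\Lambda^{O(1)}$ operations per unit of mass, where the constant in $O(\beta)$ is absolute.

The total time is $mN^{d+O(\beta)}B^{O(1)}$. For small enough $\beta$, this is at most
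$$m\,\epsilon^{-d-\eta/2}B^{O(1)}\le m\big(\epsilon^{-d-\eta}+B^{O(1)}\big).$$
The last step follows by considering whether the factor $B^{O(1)}$ exceeds $\epsilon^{-\eta/2}$. ∎

## Proof to Theorem 2

*Proof.* If $A=0$, return $Z$. Otherwise group the items by their coefficients and sort each group. Let $f_j(x)$ be minus the sum of the $x$ largest values $Z_i^2$ in group $j$. This function is convex, and prefix sums evaluate it.

Apply Theorem 1 with $d=1$ and budget $\lfloor b-\epsilon\max(A)\rfloor\ge0$. The resulting selection $\xi$ has $\langle A,\xi\rangle\le b$. Its profit is at least the optimum of (1) for the reduced budget. Since $\|Z\odot\xi-Z\|^2=\|Z\|^2-\langle Z\odot Z,\xi\rangle$, the point $W'=Z\odot\xi$ has the stated properties. ∎

## Proof to Theorem 3

*Proof.* If $\lambda=0$ or $\max(A)=\gcd(A)$, the greedy solution is optimal by (2). Otherwise put $\Pi=\lambda\max(A)$, and note that $\max(A)-\gcd(A)\ge\max(A)/2$. It suffices to obtain additive error $8\epsilon\Pi$ when $\epsilon$ is a power of $1/4$. We can then reduce $\epsilon$ by a constant factor and return the better of our solution and the greedy one.

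Let $\bar A_i=-A_i$ for items selected by the greedy algorithm, and $\bar A_i=A_i$ for the others. Put $\ell_i=|Z_i^2-\lambda A_i|$. Flipping a set $Y$ is feasible exactly when $\bar A(Y)\le\mathrm{rem}$, and it gains profit $\lambda\bar A(Y)-\ell(Y)$.

An optimal $Y^*$ has nonnegative gain, and $\mathrm{rem}<\max(A)$. So its gain and $\ell(Y^*)$ are both at most $\Pi$. We never flip items with $\ell_i>\Pi$. Group the others by $\bar A_i$ into at most $2m$ classes, each sorted by increasing $\ell_i$. We may assume that $Y^*$ takes a prefix of each class.

**Reducing the number of values.** First raise every $\ell_i$ to at least $\epsilon\Pi/n$. Then cut each class into blocks. Start a new block whenever the current value, or the prefix sum including it, exceeds $1+\sqrt\epsilon$ times the corresponding quantity at the first item of the block. Both quantities lie in $[\epsilon\Pi/n,n\Pi]$, so there are $O(m'B)$ blocks in total.

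Replace the values in each block by their mean. No prefix sum decreases, and prefix sums that end at a block boundary do not change. Suppose a block has $s$ items, first value $\ell$, and prefix sum $\Sigma$ through its first item. Then $(s-1)\ell\le\sqrt\epsilon\,\Sigma$. A prefix that ends before the last item of this block therefore grows by at most $(s-1)\sqrt\epsilon\,\ell\le\epsilon\Sigma$.

Finally, round the means up to multiples of $\epsilon\Pi/n$, and call the results $\tilde\ell_i$. They are nondecreasing in each class. Their prefix sums are at least the original ones, and
$$\tilde\ell(Y^*)\le(1+\epsilon)\big(\ell(Y^*)+\epsilon\Pi\big)+\epsilon\Pi\le\ell(Y^*)+4\epsilon\Pi .$$

**Exchanging the roles of energy and profit.** For an integer $j\in[0,1/\epsilon]$, consider
$$\min\ \bar A(Y)\quad\text{s.t.}\quad\lambda\bar A(Y)-\tilde\ell(Y)\ge j\epsilon\Pi .$$
The constraint coefficients have magnitude at most $3\Pi$. After clearing denominators, this is an instance of (3) with one variable per block.

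Say that $j$ *succeeds* if Theorem 1 returns a set with $\bar A(Y)\le\mathrm{rem}$. The value $j=0$ succeeds, because the empty set is feasible. So does every $j$ with $j\epsilon\Pi\le\lambda\bar A(Y^*)-\tilde\ell(Y^*)$. Bisection finds a successful $j$ such that $j+1$ fails or is out of range. The set returned for this $j$ satisfies
$$\lambda\bar A(Y)-\tilde\ell(Y)\ge(j-3)\epsilon\Pi\ge\lambda\bar A(Y^*)-\ell(Y^*)-8\epsilon\Pi .$$

Replace $Y$ by class prefixes with the same counts. The energy is unchanged, and the true gain is at least the left side. We made $O(B)$ calls with $O(m'B)$ variables each. Applying Theorem 1 with $\eta/2$ absorbs these factors and gives the stated time. ∎
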